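# Breakdown of the score-based divergence in high-dimensional Gaussian variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-based divergence is an affine invariant weighted Fisher divergence, proposed as a replacement for the Kullback-Leibler divergence in Gaussian variational inference. In high dimensions, minimizing it with unbiased gradients performs poorly while a biased batch approximation performs well, and the difference has been attributed to gradient variance. We prove that the objective itself breaks down. First, we establish a sharp threshold for a class of log-concave targets. If the Kullback-Leibler approximation has score-based divergence below one, the minimizer coincides with it asymptotically. Above one, the minimizer collapses in some direction and its mean escapes. Second, we show that the divergence can fail to have any stationary point, even for independent coordinates. Finally, we derive the statistical consequences. In logistic regression with $n$ observations and $d=o(n)$ Gaussian covariates, the minimizer is consistent for $d\ll n^{2/3}$ and inconsistent for $d\gg n^{2/3}$. For $d\gg n^{5/6}$, no stationary point has the correct location and scale. In contrast, every fixed point of the batch approximation is consistent. In generalized linear mixed models, minimizers over the sparse precision family leave every compact set of global parameters.

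## 1. Introduction

When a posterior has thousands of coordinates, sampling from it can be too slow, and a common substitute is to fit a Gaussian by optimization. Variational inference (VI) does this by minimizing a divergence, usually the Kullback-Leibler divergence (KLD; Blei et al., 2017). Since no Gaussian matches such a posterior exactly, the divergence decides which features are kept.

Divergences that compare gradients of log densities are a natural alternative, because they do not involve the normalizing constant. They have led to fast algorithms for full, low rank and sparse Gaussian families (Cai et al., 2024; Modi et al., 2025; Chen, Nott and Tan, 2025). These algorithms are intended for large non-Gaussian models. However, their objectives have been analyzed mainly for Gaussian, symmetric or univariate targets. In this article, we ask what is obtained by minimizing the score-based divergence when the target is high-dimensional and not Gaussian.

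### 1.1 Score-based divergence

Write the posterior as $p(\theta\mid y)\propto e^{-V(\theta)}$ for $\theta\in\mathbb R^d$, and let $q=\mathrm N(\mu,\Sigma)$. The *score-based divergence* (SD) of Cai et al. (2024) is

$$
S(q)=\mathrm E_q\left\|\nabla\log\frac{q(\theta)}{p(\theta\mid y)}\right\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^\top\Sigma v .
$$

It is the Fisher divergence (Hyvärinen, 2005) weighted by $\Sigma$, and this weight makes it affine invariant.

Chen, Nott and Tan (2025) compared two ways of minimizing it. The first, SDr, uses unbiased reparametrization gradients. The second, SDb, freezes the sampling distribution when differentiating, as does the batch and match algorithm of Cai et al. (2024), so its gradients are biased. In their experiments SDb was accurate and SDr was not. They attributed this to the variance of the unbiased gradients, and also noted that the small variances returned by SDr resemble variational collapse.

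Collapse was identified by Margossian et al. (2025) for mean-field approximations of Gaussian targets. There, the mean remains exact and a full covariance matrix removes the problem. Kim (2026) observed that the weight $\Sigma$ hides score errors in directions of small variance, which slows batch and match after a poor initialization. Score matching is also known to miss the weights of separated modes (Wenliang and Kanagawa, 2020). The failure studied here occurs with full covariance matrices and log-concave targets, and it affects the mean.

We obtain four results. First, an arbitrarily large error in the mean score can be hidden at a cost of one unit of SD. Second, this unit cost is a sharp threshold, below which SD reproduces the KLD approximation and above which its minimizers degenerate. Third, local optimization does not avoid the failure, since in higher dimensions the stationary points disappear too. Fourth, minimizers of SD are inconsistent in two standard models, while fixed points of the batch approximation remain consistent in logistic regression. Thus removing the noise from SDr would not repair it.

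Section 2 decomposes the divergence and Section 3 gives the threshold. Stationary points are studied in Section 4 and the batch approximation in Section 5. Section 6 treats logistic regression and generalized linear mixed models (GLMMs), and Section 7 concludes. The longer proofs are in the supplement.

## 2. Decomposition of the divergence

We assume throughout that $V$ is smooth and that each of its derivatives grows at most exponentially. Let $z\sim\mathrm N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $T[u]$ for the contraction of a symmetric 3-tensor $T$ with a vector $u$.

Three standard facts are used repeatedly:

- Stein's identity: $\mathrm E\{zf(z)\}=\mathrm E\nabla f(z)$.
- The Poincaré inequality: $\mathrm{Var} f(z)\le\mathrm E\|\nabla f(z)\|^2$.
- Price's (1958) theorem: the derivative of $\mathrm E_qf$ in the direction $\dot\Sigma$ is $\frac12\mathrm{tr}(\dot\Sigma\,\mathrm E_q\nabla^2f)$.

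Let $g=\mathrm E_q\nabla V$ and $H=\mathrm E_q\nabla^2V$. For any $d\times d$ matrix $C$ with $CC^\top=\Sigma$,

$$
S(q)=\mathrm E\|C^\top\nabla V(\mu+Cz)-z\|^2=\mathrm E_q(\nabla V^\top\Sigma\nabla V)-2\,\mathrm{tr}(\Sigma H)+d. \tag{1}
$$

This extends continuously to singular $\Sigma$, so allowing singular Gaussians does not change $\inf S$. Minimizers and stationary points always refer to nonsingular Gaussians. As the infimum need not be attained, we call $\hat q$ an *asymptotic minimizer*, along a sequence of targets, if $S(\hat q)\le\inf S+o(1)$.

**Lemma 1.** *Let $P=C^\top HC$ and $N=\nabla V(\theta)-g-H(\theta-\mu)$. Then*

$$
S(q)=g^\top\Sigma g+\|P-I\|_F^2+R(q),\qquad R(q)=\mathrm E_q(N^\top\Sigma N).
$$

*Moreover, $R(q)\ge\frac12\langle T,\Sigma^{\otimes3}T\rangle$, where $T=\mathrm E_q\nabla^3V$.*

*Proof.* We have $C^\top\nabla V-z=C^\top g+(P-I)z+C^\top N$. By Stein's identity, these are the Hermite components of degree zero, degree one and degree at least two, so they are orthogonal. The component of degree two has squared norm $\frac12\langle T,\Sigma^{\otimes 3}T\rangle$. ∎

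The optimal Gaussian $q_*$ under KLD satisfies $g=0$ and $P=I$ (Opper and Archambeau, 2009). It therefore removes the first two terms, a fact that underlies the Hermite analysis of Katsevich and Rigollet (2024). The term $R$ measures how far $V$ is from quadratic where $q$ has its mass.

Define the centered divergence $S^\circ(q)=S(q)-g^\top\Sigma g$. It is unchanged if a linear function is added to $V$.

**Theorem 1.** *Every Gaussian $q$ is a mixture, over $t\sim\mathrm N(0,1)$, of singular Gaussians $q_t$ such that $\mathrm E_tS(q_t)\le 1+S^\circ(q)$. Hence, in every dimension,*

$$
\inf S^\circ\le\inf S\le1+\inf S^\circ .
$$

*Proof.* Choose a unit vector $u$ of which $C^\top g$ is a multiple, and put $\Pi=I-uu^\top$. Let $q_t$ be the law of $\mu+tCu+C\Pi z$. The vector $z'=tu+\Pi z$ is standard normal, so the mixture is $q$. Applying (1) with the factor $C\Pi$ gives

$$
\mathrm E_tS(q_t)=1+\mathrm E\|\Pi\{C^\top\nabla V(\mu+Cz')-z'\}\|^2 .
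$$

The projection $\Pi$ annihilates $C^\top g$ and does not increase the other two terms in Lemma 1. ∎

In a generalized linear model or GLMM with canonical link, the responses enter $V$ only through a linear term. Thus $S^\circ$ does not depend on the responses. Slicing the optimal approximation for one response vector gives an approximation that is within one unit of optimal for any other.

For logistic regression, let $A(x)=\log(1+e^x)$ and

$$
V(\theta)=\sum_{i=1}^n\{A(x_i^\top\theta)-y_ix_i^\top\theta\}+\frac{\|\theta\|^2}{2\sigma_0^2}. \tag{2}
$$

Take $q=\mathrm N(tu,\sigma_0^2I)$, where $u$ is not orthogonal to any nonzero $x_i$. As $t\to\infty$, the variance of each $A'(x_i^\top\theta)$ tends to zero, and so does $S^\circ(q)$. Therefore

$$
\inf S^\circ=0\quad\text{and}\quad\inf S\le1\quad\text{for every logistic regression posterior (2).} \tag{3}
$$

## 3. Threshold for log-concave targets

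Theorem 1 suggests that an accurate approximation can be optimal only if its divergence is below one. We now show that this value is a sharp threshold.

By affine invariance, we can choose coordinates in which $q_*=\mathrm N(0,I)$. In these coordinates, assume that for all $\theta$ and $\theta'$,

$$
0\preceq\nabla^2V(\theta)\preceq LI,\qquad \|\nabla^2V(\theta)-\nabla^2V(\theta')\|_F\le\varepsilon\|\theta-\theta'\|. \tag{4}
$$

The second condition is the strong Hessian Lipschitz condition used in sampling by Chen, Gatmiry and Jiang (2023). A small $\varepsilon$ means that no single direction carries much non-Gaussianity. The total amount,

$$
\kappa=S(q_*),
$$

can still be arbitrarily large.

**Theorem 2.** *Consider a sequence of targets, of arbitrary dimensions, satisfying (4) with $L$ fixed and $\varepsilon\to0$. Let $\hat q=\mathrm N(\hat\mu,\hat\Sigma)$ be an asymptotic minimizer of SD.*

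1. *If $\limsup\kappa<1$, then $\|\hat\mu\|\to0$ and $\|\hat\Sigma-I\|_F\to0$. In particular, the total variation distance between $\hat q$ and $q_*$ tends to zero.*
2. *If $\liminf\kappa>1$ and $\inf S^\circ\to0$, then $S(\hat q)\to1$,*
$$
\liminf\varepsilon\|\hat\mu\|>0\qquad\text{and}\qquad\lambda_{\min}(\hat\Sigma)=O(\varepsilon^2).
$$

The proof is in Section S1. By (3), the condition on $S^\circ$ always holds in logistic regression. In the second case, the mean is a diverging number of standard deviations from that of $q_*$, and the variance collapses in at least one direction. Away from $\kappa=1$, there is no regime in which SD selects a different but comparable approximation. The quantity $\kappa$ can be estimated by Monte Carlo from a KLD fit.

## 4. Stationary points for product targets

Gradient methods seek stationary points, so one might hope that a good local minimum survives above the threshold. We examine this first for the full covariance family and a target with independent coordinates, $V(\theta)=\sum_iV_1(\theta_i)$, where $V_1''>0$.

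Let $S_1(m,v)$ be the univariate SD of $\mathrm N(m,v)$. Call a stationary point of $S_1$ *balanced* if it also satisfies $\mathrm EV_1'=0$, which is the equation for the mean under KLD.

**Theorem 3.** *If $S_1$ has a balanced stationary point, then its $d$-fold product is stationary for every $d$. Otherwise, for each $M$ and all sufficiently large $d$, no stationary point has $|\mu_i|\le M$ and $\Sigma_{ii}\le M$ for all $i$.*

*Proof.* From (1),

$$
S=\sum_iS_1(\mu_i,\Sigma_{ii})+\sum_{i\ne j}\Sigma_{ij}\,\mathrm E\{V_1'(\theta_i)V_1'(\theta_j)\}.
$$

The second sum has zero gradient when $\Sigma$ is diagonal and $g=0$, which proves the first claim.

For the second claim, suppose such stationary points exist for arbitrarily large $d$. By Price's theorem, stationarity in $\Sigma_{ij}$ for $i\ne j$ reads

$$
g_ig_j+c_{ij}\Sigma_{ij}=0,\qquad c_{ij}=e_{ij}(1)+\int_0^1e_{ij}(t)\,dt .
$$

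Here $e_{ij}(t)$ is $\mathrm E\{V_1''(\theta_i)V_1''(\theta_j)\}$ computed with the covariance $\Sigma_{ij}$ replaced by $t\Sigma_{ij}$. By compactness, $1/c\le c_{ij}\le c$ and $g_i^2\le c$ for some $c$ independent of $d$. Therefore

$$
0\le g^\top\Sigma g\le M\|g\|^2-(\|g\|^4-c\|g\|^2)/c .
$$

So $\|g\|^2\le c(M+1)$, and some coordinate $i$ has $g_i=O(d^{-1/2})$.

For this $i$, we have $\Sigma_{ij}=O(|g_ig_j|)$. Price's theorem also gives $\mathrm E\{V_1^{(k)}(\theta_i)V_1'(\theta_j)\}=O(|g_j|)$ for $k=2,3$. The derivatives of the second sum in $\mu_i$ and $\Sigma_{ii}$ are thus $O(|g_i|\|g\|^2)\to0$.

Along a subsequence, $(\mu_i,\Sigma_{ii})$ converges to a point $(m,v)$ at which $\nabla S_1=0$ and $\mathrm EV_1'=0$. If $v=0$, then $\partial_vS_1=-2V_1''(m)\neq0$. Hence $v>0$ and the point is balanced, which is a contradiction. ∎

Balance requires three equations to hold in two unknowns. Symmetry of the target supplies the extra equation, but skewed targets need not satisfy it.

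### 4.1 Log transformed inverse gamma

Let $e^{-\theta_1},\dots,e^{-\theta_d}$ be independent gamma variables with common shape $\alpha$. For $d=1$, Chen, Nott and Tan (2025) found the minimizer of SD in closed form and showed that its mean lies closer to the mode than that of $q_*$. For this target we need no restriction on the parameters, and we can locate two transitions exactly.

**Theorem 4.** *For every $\alpha>0$, SD has no stationary point once $d$ is sufficiently large. Moreover, for each fixed $\gamma>0$ and all sufficiently large $\alpha$:*

1. *A global minimizer exists if $d\le(2-\gamma)\alpha$, and none exists if $d\ge(2+\gamma)\alpha$.*
2. *A stationary point exists if $d\le(128/27-\gamma)\alpha^3$, and none exists if $d\ge(128/27+\gamma)\alpha^3$.*

The proof is in Section S2.

## 5. Fixed points of the batch approximation

For any batchsize, the expected gradient used by SDb at $q$ is the gradient of

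$$
(\mu',\Sigma')\mapsto\mathrm E_q\|\nabla V(\theta)-\Sigma'^{-1}(\theta-\mu')\|_{\Sigma'}^2
$$

at $(\mu',\Sigma')=(\mu,\Sigma)$. For the full covariance family, it vanishes exactly when

$$
g=0,\qquad\mathrm{cov}_q(\nabla V)=\Sigma^{-1}. \tag{5}
$$

We call solutions of (5) *batch fixed points*. They are also the fixed points of batch and match at infinite batchsize. The first equation is not weighted by $\Sigma$, so it cannot be evaded by collapse.

**Lemma 2.** *If $V$ is convex, then $q_*$ and every batch fixed point satisfy $\mathrm E_qV\le\inf V+d$. If $aI\preceq\nabla^2V\preceq bI$ with $a>0$, then a batch fixed point exists.*

*Proof.* For any $\theta'$, convexity and $g=0$ give

$$
\mathrm E_qV-V(\theta')\le\mathrm E_q\{\nabla V^\top(\theta-\theta')\}=\mathrm E\{(C^\top\nabla V)^\top z\}.
$$

This equals $\mathrm{tr}\,P=d$ for $q_*$. It is at most $d$ under (5), by the Cauchy-Schwarz inequality.

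For existence, take $\Sigma$ with $(a/b^2)I\preceq\Sigma\preceq I/a$. Let $\mu$ be the unique solution of $g=0$, put $\Gamma=\mathrm{cov}_q(\nabla V)$, and let $\Sigma'\succ0$ solve $\Sigma'\Gamma\Sigma'=\Sigma$. The map $\Sigma\mapsto\Sigma'$ is continuous. The decomposition in Lemma 1 and the Poincaré inequality give

$$
H\Sigma H\preceq\Gamma\preceq(b^2/a)I .
$$

The lower bound gives $\|\Sigma^{1/2}H\Sigma'\Sigma^{-1/2}\|\le1$. So the eigenvalues of $H\Sigma'$ are at most one, and $\Sigma'\preceq H^{-1}\preceq I/a$. The upper bound gives $\Sigma'^2\succeq(a/b^2)\Sigma$, so $\Sigma'\succeq(a/b^2)I$. Brouwer's theorem now yields $\Sigma'=\Sigma$, which is (5). ∎

For the target in Theorem 4, the mean is determined by $\Sigma$ through $g=0$, and (5) reduces to $(\Sigma^{-1})_{ij}=\alpha^2(e^{\Sigma_{ij}}-1)$. This is the stationarity condition of the strictly convex function $\alpha^2\sum_{ij}(e^{\Sigma_{ij}}-\Sigma_{ij})-\log\det\Sigma$. Its unique solution is $\Sigma=vI$, where $v(e^v-1)=\alpha^{-2}$. Thus the batch fixed point has the same marginals in every dimension, including those in which SD has no stationary point.

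## 6. Applications

### 6.1 Logistic regression

Consider (2) with $\sigma_0$ fixed and independent covariates $x_i\sim\mathrm N(0,I_d)$. The responses follow the model with coefficient $\theta_0$, where $\|\theta_0\|$ is fixed and positive. Let $n\to\infty$ with $d=o(n)$.

**Theorem 5.** *Let $\hat q=\mathrm N(\hat\mu,\hat\Sigma)$ be an asymptotic minimizer of SD, and fix any $M>1$.*

1. *If $d/n^{2/3}\to0$, then $\|\hat\mu-\theta_0\|$ and the total variation distance between $\hat q$ and $q_*$ tend to zero in probability.*
2. *If $d/n^{2/3}\to\infty$, there is $c>0$ such that, with probability tending to one, every Gaussian with $1/M\le\|\mu\|\le M$ has $S(q)\ge c\,d^3/n^2$. Consequently $\Pr(1/M\le\|\hat\mu\|\le M)\to0$, and $\hat\mu$ is inconsistent.*
3. *If $d/n^{5/6}\to\infty$, then with probability tending to one, SD has no stationary point with $1/M\le\|\mu\|\le M$ and $\Sigma\preceq(M/n)I$.*
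4. *For all $d=o(n)$, batch fixed points exist, and uniformly over them $\mathrm E_q\|\theta-\theta_0\|=O_P(\sqrt{d/n})$. The same bound holds for $q_*$.*

The proof is in Section S3. The events in parts 2 and 3 depend only on the design, so they apply to all response vectors at once. Part 2 says that the fitted coefficient vector tends to zero or diverges, whatever the true signal. The region in part 3 contains $q_*$ when $M$ is large. Thus SDr has no stationary point of the right location and scale to converge to, even with exact gradients.

### 6.2 Generalized linear mixed model

Let $y_{ij}$, for $i=1,\dots,n$ and $j=1,\dots,n_i$, be Bernoulli or Poisson with canonical link and linear predictor $X_{ij}^\top\beta+Z_{ij}^\top b_i$. The first entry of $Z_{ij}$ is one, and $b_i\sim\mathrm N(0,G^{-1})$. The global variable $\theta_G\in\mathbb R^k$ consists of $\beta$ and the log-Cholesky coordinates of $G$, and has a Gaussian prior.

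Let $\mathcal Q$ be the family of Gaussians under which the $b_i$ are independent given $\theta_G$. This is the sparse precision family of Tan and Nott (2018), used for SD by Chen, Nott and Tan (2025). The posterior is not log-concave, and slicing need not preserve sparsity. However, collapsing the global variable has the same effect as slicing.

Fix $M$. Let $n_M$ be the number of subjects with $1\le n_i\le M$ whose covariates and responses are bounded by $M$.

**Theorem 6.** *For every dataset, $\inf_{\mathcal Q}S\le k$. For each compact $K\subset\mathbb R^k$, there is $c>0$, independent of $n$ and of the data, such that*

$$
S(q)\ge c\,n_M\,q(\theta_G\in K)\qquad\text{for all }q\in\mathcal Q .
$$

*Hence every $q\in\mathcal Q$ with $S(q)\le\inf_{\mathcal Q}S+1$ satisfies $q(\theta_G\in K)\le(k+1)/(c\,n_M)$.*

The proof, in Section S4, also covers the mean-field family. In a longitudinal study with a bounded number of visits, $n_M$ is typically proportional to $n$. Minimizers of SD then give probability $O(1/n)$ to every bounded neighborhood of the true parameter.

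## 7. Conclusion

In high dimensions, the score-based divergence charges an increasing amount for non-Gaussianity but a bounded amount for an error in the mean score. Once the first cost exceeds the second, its minimizers seek regions where the log posterior is nearly quadratic, whether or not the posterior has mass there. The batch approximation retains the unweighted equation for the mean score. It is therefore better regarded as solving the estimating equations (5) than as approximately minimizing SD.

Some questions remain open. Our statements about the batch approximation concern its fixed points, and not convergence of its iterates. We have not determined whether a good local minimum persists in logistic regression between $n^{2/3}$ and $n^{5/6}$, although Theorem 4 suggests that it does. Finally, the argument relies on the weight $\Sigma$, so it does not apply to the unweighted Fisher divergence.

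# Supplementary Material

## S1. Proof of Theorem 2

Write $q=\mathrm N(\mu,C^2)$ with $C\succ0$ symmetric. Put $B=C-I$, $b=\|B\|_F$ and $\Delta^2=\|\mu\|^2+b^2$. We compare $q$ with $q_*$ through the displacement $D=\mu+Bz$, along which the KLD objective is convex (Challis and Barber, 2013).

**Lemma S1.** *Assume (4) with $\varepsilon\le1/16$. Then:*

1. *$\|H-I\|_F\le\varepsilon\Delta$ and $\|g-\mu\|\le\varepsilon(\Delta+\Delta^2)$.*
2. *$|\sqrt{R(q)}-\sqrt\kappa|\le(1+\|C\|)^2\varepsilon\Delta$.*
3. *$\lambda_{\min}(C)\min\{\Delta,1/(12\varepsilon)\}\le2\sqrt{S(q)}$.*
4. *If $\varepsilon\|\mu\|\le1/8$, then $b\min\{b,1/(12\varepsilon)\}\le2S(q)+b/4$.*

*Proof.* Let $F=\nabla^2V(z)-I$. Optimality of $q_*$ gives $\mathrm E\nabla V(z)=0$ and $\mathrm EF=0$. Condition (4) gives $\|\nabla^3V[u]\|_F\le\varepsilon\|u\|$. By the Poincaré inequality,

$$
\mathrm E\|Fu\|^2\le\varepsilon^2\|u\|^2\qquad\text{for each fixed }u. \tag{S1}
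$$

*Part 1.* The bound on $H$ follows from (4) and $\mathrm E\|D\|^2=\Delta^2$. By Taylor's theorem, $g-\mu$ differs from $\mathrm E(FD)$ by at most $\varepsilon\Delta^2/2$. Also $\|\mathrm E(FD)\|\le\varepsilon\Delta$, by (S1) and the Cauchy-Schwarz inequality.

*Part 2.* Let $N_*=\nabla V(z)-z$, so that $\kappa=\mathrm E\|N_*\|^2$. The function $\nabla V(z+D)-\nabla V(z)-Bz$ has Jacobian

$$
\{\nabla^2V(z+D)-\nabla^2V(z)\}C+FB .
$$

Its component of Hermite degree at least two is $N-N_*$. By the Poincaré inequality, (4) and (S1), the $L^2$ norm of $N-N_*$ is at most $\varepsilon\Delta(\|C\|+1)$. Similarly, that of $BN_*$ is at most $\varepsilon\Delta$. The claim follows from $CN-N_*=C(N-N_*)+BN_*$.

*A monotonicity bound.* Stein's identity gives $\mathrm E(z^\top BFBz)=\mathrm E\langle B,\nabla^3V(z)[Bz]\rangle$, which is at most $\varepsilon b^2$ in absolute value. Together with (S1), this yields $|\mathrm E(D^\top FD)|\le2\varepsilon\Delta^2$. Since $D$ is Gaussian, $\mathrm E\|D\|^3\le3\Delta^3$. Hence for any fixed $\nu$ and $t\in[0,1]$,

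$$
\mathrm E\{D^\top\nabla^2V(z+\nu+tD)D\}\ge\Delta^2(1-2\varepsilon-\varepsilon\|\nu\|-3\varepsilon t\Delta).
$$

The left side is also nonnegative. If $\varepsilon\|\nu\|\le1/8$, it is at least $\Delta^2/2$ for $t\le1/(12\varepsilon\Delta)$. Integrating over $t$,

$$
\mathrm E[D^\top\{\nabla V(z+\nu+D)-\nabla V(z+\nu)\}]\ge\tfrac12\Delta\min\{\Delta,1/(12\varepsilon)\}. \tag{S2}
$$

*Part 3.* For $\nu=0$, the left side of (S2) equals

$$
g^\top\mu+\mathrm{tr}\{B(HC-I)\}=(Cg)^\top C^{-1}\mu+\mathrm{tr}\{BC^{-1}(P-I)\}-\mathrm{tr}(B^2C^{-1}).
$$

By Lemma 1, this is at most $\Delta\sqrt{S(q)}/\lambda_{\min}(C)$.

*Part 4.* Apply (S2) with $\nu=\mu$ and with $Bz$ in place of $D$. The left side is at most $\mathrm{tr}\{B(HC-I)\}+\varepsilon\|\mu\|b$. Moreover,

$$
\mathrm{tr}\{B(HC-I)\}=\|P^{1/2}-I\|_F^2-\|C^{-1/2}P^{1/2}-C^{1/2}\|_F^2\le\|P-I\|_F^2\le S(q).\qquad∎
$$

*Proof of Theorem 2.* All quantities below refer to $\hat q$.

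Suppose $\limsup\kappa<1$. Then eventually $S\le\kappa+o(1)\le(1-\delta)^2$ for some $\delta\in(0,1)$. Lemma 1 gives $\delta I\preceq P\preceq LC^2$, so $\lambda_{\min}(C)\ge\sqrt{\delta/L}$. By part 3 of Lemma S1, $\Delta$ is bounded, and then $R=\kappa+o(1)$ by part 2. Therefore

$$
\|Cg\|^2+\|CHC-I\|_F^2=S-R\to0 .
$$

Part 1 now gives $\mu\to0$ and $\|C^2-I\|_F\to0$. So $\mathrm{KL}(\hat q\|q_*)\to0$, and Pinsker's inequality gives convergence in total variation.

Now suppose $\liminf\kappa>1$ and $\inf S^\circ\to0$. By Theorem 1, $S\le1+o(1)$. So eventually $S\le2$ and $\sqrt\kappa-\sqrt R\ge\delta$ for some $\delta\in(0,1)$. If $\varepsilon\Delta\le1/2$, then $H\succeq I/2$ and $P\preceq3I$, so $\|C\|^2\le6$. Part 2 then gives $\delta\le12\varepsilon\Delta$. Thus in all cases $\Delta\ge\delta/(12\varepsilon)$.

Part 3 now gives $\lambda_{\min}(C)=O(\varepsilon)$. Since $P\preceq LC^2$, the smallest eigenvalue of $P$ tends to zero, so $S\to1$. Finally, either $\varepsilon\|\mu\|>1/8$, or part 4 gives $b\le3$ for small $\varepsilon$. In the latter case $\|\mu\|\ge\delta/(12\varepsilon)-3$. ∎

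## S2. Proof of Theorem 4

By affine invariance, take $V(\theta)=\sum_i(e^{\theta_i}-\alpha\theta_i)$. We use the coordinates $(w,\Sigma)$, where $w_i=\exp(\mu_i+\Sigma_{ii}/2)$. Then $g=w-\alpha\mathbf 1$, $H=\mathrm{diag}(w)$ and

$$
S=g^\top\Sigma g+\sum_{ij}w_iw_j\Sigma_{ij}(e^{\Sigma_{ij}}-1)-2\sum_iw_i\Sigma_{ii}+d .
$$

Put $\delta_i=g_i/\sqrt{w_i}$, $Q_{ij}=\sqrt{w_iw_j}\,\Sigma_{ij}$ and $\tau=\sum_{ij}w_iw_j\Sigma_{ij}^3$. Entrywise powers of $\Sigma$ are positive semidefinite by the Schur product theorem. Hence

$$
S=\delta^\top Q\delta+\|Q-I\|_F^2+R,\qquad R\ge\tau/2 .
$$

**Stationarity in $\Sigma$.** Let $\psi(x)=(1+x)e^x-1$. The equations are

$$
\delta_i\delta_j+\sqrt{w_iw_j}\,\psi(\Sigma_{ij})=2I_{ij}. \tag{S3}
$$

The power series of $\psi(x)-2x$ has nonnegative coefficients. Therefore $0\prec Q\preceq I-\delta\delta^\top/2$, and so $\|\delta\|^2<2$. It follows that each $w_i$ lies between $w_\pm=\alpha+1\pm\sqrt{2\alpha+1}$, and that $|\Sigma_{ij}|\le1/w_-$.

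The function $\omega(x)=2x/\psi(x)$ is positive and continuous, with $\omega(0)=1$. Let $\omega_\pm$ be its extreme values on $|x|\le1/w_-$. Then (S3) reads

$$
Q_{ij}=\omega(\Sigma_{ij})(I_{ij}-\delta_i\delta_j/2). \tag{S4}
$$

We have $\sum_i(1-\delta_i^2/2)^3\ge d-3$ and $\sum_{i\ne j}|\delta_i\delta_j/2|^3\le1$. Thus

$$
\tau\ge\omega_-^3(d-3)/w_+-\omega_+^3/w_- . \tag{S5}
$$

As $\alpha\to\infty$, $w_\pm/\alpha\to1$ and $\omega_\pm\to1$.

**A scaling identity.** Differentiate $S(w/t,t\Sigma)$ at $t=1$, and let $\chi(x)=(x-1)e^x+1$. A stationary point must satisfy

$$
2g^\top\Sigma w-g^\top\Sigma g=\sum_{ij}w_iw_j\Sigma_{ij}\,\chi(\Sigma_{ij}). \tag{S6}
$$

The series of $\chi(x)-x^2/2$ has nonnegative coefficients, so the right side is at least $\tau/2$. Hence

$$
\tau\le4\|Q\delta\|\sqrt{dw_+}. \tag{S7}
$$

For fixed $\alpha$, we have $\|Q\delta\|\le\sqrt2$. So (S5) and (S7) are incompatible for large $d$.

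As $\alpha\to\infty$, (S4) gives, uniformly in $d$,

$$
\|Q\delta\|\le\|\delta\|(1-\|\delta\|^2/2)+o(1)\le\sqrt{8/27}+o(1).
$$

Then (S5) and (S7) force $d\le\{128/27+o(1)\}\alpha^3$.

**Existence of a stationary point.** Take all $w_i$ equal and at least $\alpha$, indexed by $s=\|\delta\|^2\in[0,2/3]$. For large $\alpha$, solve (S3) using the local inverse of $\psi$ at zero. The resulting $Q$ is exchangeable, with eigenvalue $1-s/2+o(1)$ on $\mathbf 1$ and $1+o(1)$ on its orthogonal complement. It is therefore positive definite. By symmetry, $\nabla_wS$ is a multiple of $\mathbf 1$, so the point is stationary if (S6) holds.

At $s=0$, the left side of (S6) is zero and the right side is positive. At $s=2/3$, the left side is $\{2\sqrt{8/27}+o(1)\}\sqrt{d\alpha}$ and the right side is at most $\{1+o(1)\}(d+1)/(2\alpha)$. The left side is the larger when $d\le(128/27-\gamma)\alpha^3$. The intermediate value theorem gives a stationary point.

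**Global minimizers.** At $w=t\mathbf 1$ and $\Sigma=I/t$, we have $S^\circ=dt(e^{1/t}-1-1/t)$. Letting $t\to\infty$ gives $\inf S\le1$, by Theorem 1.

If $d\ge(2+\gamma)\alpha$, then every stationary point has $S\ge\tau/2>1$ by (S5), so no minimizer exists. If $d\le(2-\gamma)\alpha$, then taking $t=\alpha$ gives $S=S^\circ<1$. On any sublevel set below one, $Q$, $Q^{-1}$ and $\delta$ are bounded. Such a set is compact, so the minimum is attained. ∎

## S3. Proof of Theorem 5

Let $X$ be the design matrix and $Z\sim\mathrm N(0,1)$. For a Gaussian $q$, put $\eta_i=x_i^\top\mu$, $K=X\Sigma X^\top$ and $s_i^2=K_{ii}$. For coefficients $a_i$, put $T_a=\sum_ia_ix_i^{\otimes3}$. Constants may depend on $M$.

**Lemma S2.** *With probability tending to one, the following hold uniformly over $\|\mu\|\le M$, unit vectors $u$, and coefficients $a_i,a_i'$ bounded by a fixed constant.*

1. *$X^\top X=n\{I+o(1)\}$ and $\max_i\|x_i\|^2=O(d+\log n)$.*
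2. *For a fixed bounded Lipschitz $F$, the averages of $F(\eta_i)$ and $F(\eta_i)x_ix_i^\top$ are within $o(1)$ of their expectations. At least $3n/4$ indices have $|\eta_i|\le2M$ and $|x_i^\top u|\ge0.1$.*
3. *$\|T_a[u]\|_F^2=O\{n^2(d+\log n)\}$.*
4. *If $d/n^{2/3}\to\infty$, then $\|x_i\|^2=d\{1+o(1)\}$ and $\sum_{j\ne i}|x_i^\top x_j|^3=o(d^3)$ for all $i$. Hence $\langle T_a,T_{a'}\rangle=d^3\{\sum_ia_ia_i'+o(n)\}$.*
5. *For any $\Sigma$, the number of indices with $|\eta_i|\le2M$ and $s_i>1$ is $O\{\mathrm{tr}(\Sigma H)\}$.*

*Proof.* Part 1 and the first claim of part 4 are standard Gaussian concentration bounds (Vershynin, 2018).

For part 2, consider a bounded Lipschitz function of $(x_i^\top\mu,x_i^\top u)$. By part 1, its average is Lipschitz in $(\mu,u)$ with a bounded constant. A net of fixed mesh has $e^{O(d)}$ points, so Hoeffding's inequality gives uniform convergence. A Lipschitz minorant of the indicator gives the count of indices. For the matrix average, truncate $(x_i^\top u)^2$ at a large constant. By part 1, the average of the discarded part also converges uniformly to its expectation, which can be made arbitrarily small.

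For part 3, the inequality $2|vv'|\le v^2+v'^2$ bounds $\|T_a[u]\|_F^2$ by a constant times $\sum_i(x_i^\top u)^2\sum_j(x_i^\top x_j)^2$. Now use part 1.

For part 4, condition on $x_i$. The sum over $j$ is $\|x_i\|^3$ times a sum of $n-1$ independent copies of $|Z|^3$. By a fourth moment bound, the latter exceeds $2n$ with probability $O(n^{-2})$. A union bound gives $O(nd^{3/2})=o(d^3)$ for all $i$.

For part 5, we have $\mathrm EA''(\eta_i+s_iZ)\ge c/s_i$ for such indices, while $\sum_is_i^2\,\mathrm EA''(\eta_i+s_iZ)\le\mathrm{tr}(\Sigma H)$. ∎

### S3.1 Batch fixed points (part 4)

Existence follows from Lemma 2. By Lemma S2(2), applied with $M\ge\|\theta_0\|+1$, we have $\nabla^2V\succeq cnI$ on the unit ball around $\theta_0$. Let $\rho(t)=t^2/2$ for $t\le1$ and $\rho(t)=t-1/2$ otherwise. Convexity gives

$$
V(\theta)\ge V(\theta_0)+\nabla V(\theta_0)^\top(\theta-\theta_0)+cn\,\rho(\|\theta-\theta_0\|).
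$$

Also $\mathrm E\|\nabla V(\theta_0)\|^2=O(nd)$. With $m=\mathrm E_q\|\theta-\theta_0\|$, Lemma 2 and Jensen's inequality give

$$
cn\,\rho(m)\le d+O_P(\sqrt{nd})\,m .
$$

Hence $m=O_P(\sqrt{d/n})$, both for batch fixed points and for $q_*$.

### S3.2 Consistency (part 1)

The mean of $q_*$ is bounded by Section S3.1, and $\mathrm{tr}(\Sigma H)=d$ at $q_*$. By Lemma S2(2) and (5), for every unit $u$ at least $n/2$ indices have bounded $\eta_i$, $s_i\le1$ and $|x_i^\top u|\ge0.1$. So $H\succeq cnI$, and the covariance of $q_*$ is at most $I/(cn)$.

After standardizing, (4) therefore holds with $L=O(1)$. Lemma S2(3) gives $\varepsilon^2=O\{(d+\log n)/n\}$. Applying the Poincaré inequality twice bounds $\kappa$ by the mean squared Frobenius norm of the standardized third derivative. Thus

$$
\kappa=O\Big(n^{-3}\sum_{ij}|x_i^\top x_j|^3\Big)=O_P(d^3/n^2+d^{3/2}/n)\to0 .
$$

Theorem 2(1) and Section S3.1 complete the proof.

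### S3.3 Inconsistency (part 2)

Let $1/M\le\|\mu\|\le M$ and take $C$ symmetric. We may assume $S(q)\le d$, since $d\ge d^3/n^2$. Then $\mathrm{tr}(\Sigma H)\le2d$ by Lemma 1. By Lemma S2(2) and (5), with $u=\mu/\|\mu\|$, at least $n/2$ indices have $0.1/M\le|\eta_i|\le2M$ and $s_i\le1$.

The function $A'''$ is odd and is negative on $(0,\infty)$. Hence $\mathrm EA'''(\eta+sZ)\ne0$ whenever $\eta\ne0$. By compactness, $a_i=\mathrm EA'''(\eta_i+s_iZ)$ is bounded away from zero on these indices. Lemma S2(4) gives $\|T_a\|_F^2\ge cnd^3$, where $T_a=\mathrm E_q\nabla^3V$.

Since $H\preceq nI$, we have $P\preceq n\Sigma$. At most $4S(q)$ eigenvalues of $P$ are below $1/2$. So $\Sigma\succeq\Pi/(2n)$ for a projection $\Pi$ of corank at most $4S(q)$. Lemma 1 and Lemma S2(3) give

$$
S(q)\ge\frac{\|T_a\|_F^2-12S(q)\max_{\|u\|=1}\|T_a[u]\|_F^2}{16n^3}\ge\frac{c\,d^3}{16n^2}-O(d/n)\,S(q).
$$

This proves the lower bound. The claim about $\hat\mu$ follows from (3).

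### S3.4 Absence of stationary points (part 3)

Put $h=d/n$. Suppose $q$ is stationary, with $r=\|\mu\|\in[1/M,M]$ and $\Sigma\preceq(M/n)I$. Lemma S2 gives

$$
K_{ii}=O(h),\qquad\sum_jK_{ij}^2=O(h),\qquad\sum_{ij}K_{ij}^4=O(nh^4). \tag{S8}
$$

For the last bound, the sum is a quadratic form in $\Sigma^{\otimes4}$, so it is at most $(M/n)^4\sum_{ij}(x_i^\top x_j)^4$. Lemma S2(2) also gives $cnI\preceq H\preceq nI$.

By Price's theorem and Taylor's formula in the covariance,

$$
R=\sum_{ij}K_{ij}^3\Phi_{ij},\qquad\Phi_{ij}=\int_0^1(1-t)\,\mathrm E_t\{A'''(\xi)A'''(\xi')\}\,dt. \tag{S9}
$$

Here $(\xi,\xi')$ is Gaussian with means $\eta_i,\eta_j$, variances $K_{ii},K_{jj}$ and covariance $tK_{ij}$. All derivatives of $A''$ decay exponentially. So the partial derivatives of $\Phi_{ij}$ in these five arguments are bounded, even after multiplication by $\eta_i$ or $\eta_j$. Below, a dot denotes a directional derivative.

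**Step 1: the form of $\Sigma$.** Take $\dot\mu=0$ and $\dot\Sigma=uu^\top/n$ for a unit vector $u$. Then $\dot K_{ij}=v_iv_j$, where $v_i=x_i^\top u/\sqrt n$ satisfies $\sum_iv_i^2=O(1)$ and $v_i^2=O(h)$. Price's theorem gives

$$
\dot g=\tfrac12\sum_i\mathrm E_qA'''(x_i^\top\theta)\,v_i^2x_i,\qquad\dot H=\tfrac12\sum_i\mathrm E_qA^{(4)}(x_i^\top\theta)\,v_i^2x_ix_i^\top .
$$

Thus $\|\dot g\|=O(\sqrt{nh})$ and $\mathrm{tr}\{(\Sigma H-I)\Sigma\dot H\}=O(h)$. By (S8) and (S9), $\dot R=O(\sum_{ij}K_{ij}^2v_i^2)=O(h)$. Setting $\dot S=0$ in Lemma 1 for every $u$ yields

$$
n^{-1}\|gg^\top+2(H\Sigma H-H)\|=O\big(h+\sqrt{h/n}\,\|g\|\big).
$$

Since $H\Sigma H-H=O(n)$, it follows that

$$
\|g\|^2=O(n),\qquad\Sigma=H^{-1}-\tfrac12H^{-1}gg^\top H^{-1}+o(1/n). \tag{S10}
$$

**Step 2: a direction that preserves $\|P-I\|_F$.** Now take

$$
\dot\mu=\mu,\qquad\dot\Sigma=-\tfrac12(J\Sigma+\Sigma J^\top),\qquad J=H^{-1}\dot H,
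$$

where

$$
\dot H=\sum_i\big\{\eta_i\,\mathrm E_qA'''(x_i^\top\theta)+\tfrac12\dot K_{ii}\,\mathrm E_qA^{(4)}(x_i^\top\theta)\big\}x_ix_i^\top .
$$

This is a linear equation for $\dot H$, in which $\dot K_{ii}=O(h\|\dot H\|/n)$. It is a contraction, and its solution is $\dot H=\sum_i\eta_iA'''(\eta_i)x_ix_i^\top+O(nh)$.

The derivative of $\Sigma H$ is the commutator $\frac12(\Sigma HJ-J\Sigma H)$. So $\|P-I\|_F^2=\mathrm{tr}\{(\Sigma H-I)^2\}$ has derivative zero. Also $\|\dot g\|=O(n)$ and $\|\dot\Sigma\|=O(1/n)$. By (S10), the derivative of $g^\top\Sigma g$ is $O(\sqrt n)$. Hence

$$
\dot S=\dot R+O(\sqrt n). \tag{S11}
$$

**Step 3: evaluation of $\dot R$.** Let $a_i=A'''(\eta_i)$ and $a_i'=\eta_iA^{(4)}(\eta_i)$. All entries of $K$ and $\dot K$ are $O(h)$, so

$$
\Phi_{ij}=\tfrac12a_ia_j+O(h),\qquad\dot\Phi_{ij}=\tfrac12(a_i'a_j+a_ia_j')+O(h).
$$

Both $\|K\|_F$ and $\|\dot K\|_F$ are $O(\sqrt d)$. By the Cauchy-Schwarz inequality and (S8), the $O(h)$ terms contribute $O(nh^{7/2})$ to the derivative of (S9). Therefore

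$$
\dot R=\tfrac32\langle T_a,(\dot\Sigma\otimes\Sigma\otimes\Sigma)T_a\rangle+\langle T_{a'},\Sigma^{\otimes3}T_a\rangle+o(nh^3).
$$

For matrices of bounded norm, write $\approx$ if they differ by a matrix of bounded rank plus one of norm $o(1)$. Let $w(r)=\mathrm EA''(rZ)$. Lemma S2(2) gives $H/n\approx wI$ and $\dot H/n\approx rw'I$. By (S10),

$$
n\Sigma\approx I/w,\qquad n\dot\Sigma\approx-(rw'/w^2)I .
$$

By Lemma S2(3), the bounded rank terms contribute $O(h)=o(nh^3)$ to $\dot R$. By Lemma S2(4), the terms of norm $o(1)$ contribute $o(nh^3)$. Evaluating the remaining terms by Lemma S2(4) and (2),

$$
\dot R=\tfrac12nh^3\{rf'(r)+o(1)\},\qquad f(r)=\frac{\mathrm E\{A'''(rZ)^2\}}{\{\mathrm EA''(rZ)\}^3}. \tag{S12}
$$

**Step 4: $f'>0$.** Let $m_1$, $m_2$ and $\tilde m$ be the means of $Z^2$ when the standard normal law is reweighted by $A''(rZ)$, $A''(rZ)^2$ and $A'''(rZ)^2$ respectively. Since $r\,\partial_r\mathrm EF(rZ)=\mathrm E\{(Z^2-1)F(rZ)\}$,

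$$
rf'/f=2+\tilde m-3m_1 .
$$

We have $A'''(x)=-A''(x)\tanh(x/2)$, and $\tanh^2(x/2)$ increases with $|x|$. Hence $\tilde m\ge m_2$.

By Stein's identity, $1-m_j$ is $j$ times the mean of $rZ\tanh(rZ/2)$ under the weight $A''(rZ)^j$. This function increases with $|Z|$, while $A''(rZ)$ decreases. So $m_1<1$ and $1-m_2\le2(1-m_1)$. Combining these bounds gives $rf'/f\ge1-m_1>0$.

By continuity, $rf'(r)$ is bounded away from zero on $[1/M,M]$. The condition $d/n^{5/6}\to\infty$ means that $\sqrt n=o(nh^3)$. So (S11) and (S12) give $\dot S>0$, contradicting stationarity. ∎

## S4. Proof of Theorem 6

Any $q\in\mathcal Q$ can be represented as

$$
\theta_G=\mu_G+C_Gz_G,\qquad b_i=\mu_i+B_i(\theta_G-\mu_G)+C_iz_i,
$$

with independent standard normal $z_G,z_1,\dots,z_n$. Let $S_i(\theta_G)$ be the SD between $q(b_i\mid\theta_G)$ and $p(b_i\mid\theta_G,y_i)$. Splitting (1) into blocks gives

$$
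S(q)=\sum_{i=1}^n\mathrm E_qS_i(\theta_G)+\mathrm E\|\nabla_{z_G}V-z_G\|^2. \tag{S13}
$$

**Upper bound.** Set $C_G=0$, so that the last term equals $k$. Place $\theta_G$ at $\beta=0$ and $G=tI$, and take $b_i\sim\mathrm N(0,I/t)$. Then

$$
S_i=t^{-1}\mathrm E\|\nabla_{b_i}\log p(y_i\mid\beta,b_i)\|^2\to0\qquad\text{as }t\to\infty .
$$

These distributions are limits of mean-field Gaussians, so $\inf_{\mathcal Q}S\le k$.

**Lower bound.** By (S13), it suffices to bound $S_i(\theta_G)$ away from zero for $\theta_G\in K$ and for the subjects counted in $n_M$. Their conditional potentials have the form

$$
\tfrac12b^\top Gb+\sum_j\{A(o_j+Z_j^\top b)-y_jZ_j^\top b\}.
$$

Here $A$ is the log-partition function, and $(n_i,G,o_j,Z_j,y_j)$ lies in a compact set on which $G\succeq\gamma I$ for some $\gamma>0$. In both models, $0<A''\le A'$.

Suppose the SD tends to zero along a sequence of such potentials and Gaussians $\mathrm N(m,C^2)$. By Lemma 1, $CHC\to I$ and $Cg\to0$. Since $H\succeq\gamma I$, the matrices $C$ are bounded. Also $g^\top H^{-1}g\to0$.

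We claim that $m$ is bounded. Let $p_j=\mathrm EA'(o_j+Z_j^\top b)$, which is bounded when $Z_j^\top m\le0$, and put

$$
W=m^\top Gm+\sum_jp_j\max(Z_j^\top m,0)\ge\gamma\|m\|^2 .
$$

If $\|m\|\to\infty$ along a subsequence, then $g^\top m=W-O(\|m\|)\ge W/2$. The inequality $A''\le A'$ gives $m^\top Hm=O(\|m\|W)$. Thus

$$
g^\top H^{-1}g\ge\frac{(g^\top m)^2}{m^\top Hm}\to\infty,
$$

which is a contradiction.

Passing to a subsequence, we obtain a limiting potential and a Gaussian whose SD is zero. This Gaussian is nonsingular because $CHC=I$. The potential is then quadratic. However, its second derivative in the random intercept is $G_{11}+\sum_jA''(o_j+Z_j^\top b)$. This exceeds $G_{11}$ everywhere, and tends to $G_{11}$ as the intercept tends to $-\infty$. It is therefore not constant, and this contradiction completes the proof. ∎
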